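# A Short Convergence Proof for Smoothed Ramp Metering Under a Necessary Feasibility Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gu, Wu, Teo, Wu and Wang smooth the 'min' operators in a ramp metering problem and state that limits of optimal smoothed controls are optimal for the original problem. Their proof uses a feasibility condition that it does not verify: an optimal control of the original problem must be a limit of controls feasible for the smoothed problems. This paper proves the theorem under that condition in a few lines, using only continuity and compactness. The condition is also necessary, and a two-cell example shows that the theorem is false if it is dropped. For a feasible original problem, we prove that convergence holds whenever some optimal control satisfies the density bounds strictly, and for almost all off-ramp flow data. It holds for all feasible data if the smoothed density bounds are widened by a suitable vanishing margin.**

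***Index Terms*— Cell transmission model, ramp metering, smoothing, state constraints, convergence of minimizers.**

## I. Introduction

Ramp metering limits the rate at which vehicles join a freeway. When traffic is described by the Cell Transmission Model (CTM) [1], the choice of metering rates is a nonsmooth optimal control problem, because each mainline flow is a minimum of affine functions. One remedy is to relax each minimum to linear inequalities [2]. Gu *et al.* [3] instead replace it by a smooth function with a parameter $\epsilon$. Their main result, [3, Theorem 1], states that optimal controls of the smoothed problem accumulate at optimal controls of the original problem as $\epsilon\to0$.

The convergence of minimizers is a classical subject. The comparison of costs used below, and also in [3], is the one behind Berge's maximum theorem [4] and the theory of epi-convergence [5, Ch. 7]. It is known that a small change in the constraint functions can move the solution far, and that softening the constraints prevents this; see Royset [6, Sec. 4]. It is also known that semi-algebraic constraint systems are well behaved for generic parameters [7], [8]. We borrow these ideas, but our proofs invoke none of these results and no lemma of [3].

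This paper makes three contributions.

(i) It gives a short proof of the convergence theorem under the feasibility condition used in [3]. The original model is treated as the member $\epsilon=0$ of one jointly continuous family, which removes all error estimates and sign cases.

(ii) It shows that this condition is necessary and can fail. Read as an unconditional statement, [3, Theorem 1] is therefore false.

(iii) It proves convergence under sufficient conditions that do not refer to the smoothed feasible sets. One of them covers every feasible instance, at the price of a vanishing margin in the density bounds.

Section II recalls the problem and the earlier proof. Section III contains the theorem and its complete proof. Section IV gives the counterexample, and Section V concludes. The Appendix is needed only for two cases of Corollary 1.

## II. Optimization Problem

### A. Primal Cell Transmission Model

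Consider cells $i=1,\dots,I$, on-ramps $j=1,\dots,J$ and times $t=1,\dots,T$, with $T\ge2$. The control $r=(r_{j,t})_{t<T}$ consists of the metering rates. It determines the densities $\rho_{i,t}$, flows $f_{i,t}$ and queues $q_{j,t}$. The problem of [3] is

$$\text{(PCTM)}\quad \min_r\ D(r)=\Delta t\sum_{t=1}^{T}\Big[\sum_{i=1}^{I}\Delta x_i\Big(\rho_{i,t}-\frac{f_{i,t}}{v_i}\Big)+\sum_{j=1}^{J}q_{j,t}\Big] \tag{1}$$

subject to

$$\rho_{i,t+1}=\rho_{i,t}+\frac{\Delta t}{\Delta x_i}\,(f_{i-1,t}-f_{i,t}+r_{i,t}-s_{i,t}), \tag{2}$$

$$f_{i,t}=\min\{v_i\rho_{i,t},\ C_i,\ C_{i+1},\ w_{i+1}(\rho_{\max,i+1}-\rho_{i+1,t})\}, \tag{3}$$

$$q_{j,t+1}=q_{j,t}+\Delta t\,(d_{j,t}-r_{j,t}), \tag{4}$$

$$0\le q_{j,t}\le q_{\max,j},\qquad 0\le r_{j,t}\le r_{\max,j}, \tag{5}$$

$$0\le\rho_{i,t}\le\rho_{\max,i}. \tag{6}$$

In (2), $r_{i,t}$ is the rate of the ramp entering cell $i$, or zero if there is none. The time step $\Delta t$, cell lengths $\Delta x_i$, speeds $v_i,w_i$, capacities $C_i$ and jam densities $\rho_{\max,i}$ are positive constants. The ramp demands $d_{j,t}$, off-ramp flows $s_{i,t}$, mainline inflow $f_{0,t}$ and initial state are given, and the initial state satisfies its bounds.

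Quantities with index $I+1$ are given boundary data. If the last cell discharges freely, they are deleted instead, and nothing below changes.

Let $P$ be the set of controls satisfying (4) and (5). It is a compact convex polytope. Let $F\subseteq P$ be the feasible set of PCTM. Let $F^\circ\subseteq F$ consist of the controls for which (6) holds strictly for all $i$ and all $t\ge2$.

### B. Existing Convergence Proof

The proof in [3] has three stages. Lemma 1 there bounds the flow error through eight sign cases. Lemma 2 carries convergence through the horizon by induction. The limit relations (34)–(45) of that paper then compare the costs.

The last of these relations needs controls $\overline r^{\epsilon}$ that converge to an optimal control of PCTM *and are feasible for the smoothed problems*. They are taken from the second half of [3, Lemma 2], whose proof is omitted and whose statement does not mention feasibility.

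The theorem of [3] assumes the conditions of that lemma, so it has two readings. If the existence of these feasible controls is a hypothesis, the theorem is contained in Theorem 1 below. If it is not a hypothesis, Proposition 1 refutes the theorem.

## III. Approximate Model

### A. Min Approximation

The smoothing in [3] is the Chen–Harker–Kanzow–Smale function (see [9])

$$m_\epsilon(a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+\epsilon^2/4}\Big). \tag{7}$$

We allow $\epsilon=0$. Then $m_0(a,b)=\min\{a,b\}$, and $m_\epsilon(a,b)$ is jointly continuous in $(\epsilon,a,b)$. The smoothed flow is

$$f^\epsilon_{i,t}=m_\epsilon\Big(m_\epsilon(v_i\rho^\epsilon_{i,t},C_i),\ m_\epsilon\big(C_{i+1},\,w_{i+1}(\rho_{\max,i+1}-\rho^\epsilon_{i+1,t})\big)\Big). \tag{8}$$

### B. Approximate Model and Convergence

Using (8) in place of (3) in (1) and (2) defines $\rho^\epsilon(r)$, $f^\epsilon(r)$ and $D^\epsilon(r)$ for every control $r$. At $\epsilon=0$ these are the original densities, flows and cost.

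For $\delta\ge0$, Problem APCTM$(\epsilon,\delta)$ is to minimize $D^\epsilon(r)$ over $r\in P$ subject to

$$-\delta\le\rho^\epsilon_{i,t}(r)\le\rho_{\max,i}+\delta\qquad\forall i,t. \tag{9}$$

The approximate problem of [3] is exactly the case $\delta=0$. Allowing $\delta>0$ adds nothing to the proof.

Fix sequences $\epsilon_k>0$ and $\delta_k\ge0$ tending to zero. Write $F_k$ for the feasible set of APCTM$(\epsilon_k,\delta_k)$.

**Theorem 1:** *Let $r^k$ be an optimal control of APCTM$(\epsilon_k,\delta_k)$ for each $k$. Then $\{r^k\}$ has a convergent subsequence. Along any such subsequence, with limit $\overline r$, the following hold.*

*(a) The control $\overline r$ belongs to $F$. The smoothed densities, flows, queues and cost of $r^k$ converge to those of $\overline r$ in PCTM.*

*(b) The control $\overline r$ is optimal for PCTM if and only if*

> **(R)** *some optimal control of PCTM is the limit of controls $u^k$ with $u^k\in F_k$ for all large $k$.*

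*Proof:* Each density, flow and queue, and the cost, is computed from $(\epsilon,r)$ by finitely many affine operations and applications of (7). Each is therefore jointly continuous in $(\epsilon,r)$, including at $\epsilon=0$.

A convergent subsequence exists because $P$ is compact. Along it, $(\epsilon_k,r^k)\to(0,\overline r)$ with $\overline r\in P$. Continuity gives the limits in (a), and (9) becomes (6) in the limit. Hence $\overline r\in F$.

If $u^k\in F_k$ for large $k$ and $u^k\to u$, the optimality of $r^k$ gives

$$D(\overline r)=\lim_k D^{\epsilon_k}(r^k)\le\lim_k D^{\epsilon_k}(u^k)=D(u). \tag{10}$$

Under (R) we may take $u$ optimal, so $\overline r$ is optimal. Conversely, if $\overline r$ is optimal, then (R) holds with $u^k=r^k$. ∎

With $\delta_k=0$, this completes the proof of the theorem of [3] under the condition that its own proof uses. By (b), no weaker condition suffices. The next result gives cases in which (R) need not be assumed.

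**Corollary 1:** *Suppose that PCTM is feasible and that one of the following holds.*

*(i) Some optimal control of PCTM lies in the closure of $F^\circ$.*

*(ii) The array $s=(s_{i,t})$ lies outside the finite union of hyperplanes given by Lemma 1 (see Appendix).*

*(iii) $\delta_k/\epsilon_k\to\infty$, as for $\delta_k=\sqrt{\epsilon_k}$.*

*(iv) For all $i$ and $k$, $\max\{v_i,w_i\}\Delta t\le\Delta x_i$ and $\delta_k\ge(T-1)\Delta t\,\epsilon_k/(2\Delta x_i)$.*

*Then APCTM$(\epsilon_k,\delta_k)$ has an optimal control $r^k$ for all large $k$, and every accumulation point of any such sequence is optimal for PCTM.*

*Proof:* All feasible sets are compact and all costs are continuous, so each problem has an optimal control whenever it is feasible.

The square root in (7) is the Euclidean norm of $(a-b,\epsilon/2)$, so (7) is Lipschitz in $(\epsilon,a,b)$. Finite compositions of Lipschitz maps are Lipschitz. Hence there is a constant $K$, independent of $r$ and $\epsilon$, such that

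$$|\rho^\epsilon_{i,t}(r)-\rho_{i,t}(r)|\le K\epsilon\qquad\forall i,t. \tag{11}$$

In case (i), $F^\circ$ is nonempty, and by (11) each $u\in F^\circ$ lies in $F_k$ for large $k$. Taking $u^k=u$ in (10) gives $D(\overline r)\le D(u)$. By continuity this extends to all $u$ in the closure of $F^\circ$, which contains an optimal control. Lemma 1 reduces (ii) to (i).

In cases (iii) and (iv), we have $F\subseteq F_k$ for large $k$, by (11) and Lemma 2 respectively. Thus (R) holds with a constant sequence. ∎

Cases (i) and (ii) apply to the unmodified problem of [3], where $\delta_k=0$. Case (iii) places no further restriction on the data. Case (iv) gives an explicit margin under the usual Courant–Friedrichs–Lewy (CFL) condition. For the first example of [3], where $\Delta t=15$ s, $\Delta x_i=500$ m, $T=960$ and $\epsilon=10^{-8}$, this margin is below $1.5\times10^{-7}$ veh/m.

The exceptional set in (ii) has measure zero, but it can contain natural data such as $s=0$. The next section shows this.

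## IV. A Counterexample

### A. Scenario

Take $I=J=2$, $T=4$, $\Delta t=1$, $\Delta x_i=2$ and $v_i=w_i=1$. There is no mainline inflow and no off-ramp flow. Ramp $i$ enters cell $i$. The downstream data are $C_3=30$, $\rho_{\max,3}=60$ and $\rho_{3,t}=0$. Table I lists the remaining data, which are chosen for easy arithmetic. The fundamental diagrams are triangular, and the CFL condition holds strictly.

**TABLE I. Model parameters**

| $i$ | $C_i$ | $\rho_{\max,i}$ | $\rho_{i,1}$ | $q_{i,1}=q_{\max,i}$ | $r_{\max,i}$ | $(d_{i,1},d_{i,2},d_{i,3})$ |
|---|---|---|---|---|---|---|
| 1 | 10 | 20 | 14 | 12 | 4 | $(0,0,0)$ |
| 2 | 30 | 60 | 30 | 10 | 50 | $(50,50,0)$ |

### B. Results

**Proposition 1:** *For these data, PCTM has optimal value $210$, and APCTM$(\epsilon,0)$ has an optimal control for all small $\epsilon>0$. Every accumulation point $\overline r$ of such controls as $\epsilon\to0$ satisfies $D(\overline r)\ge212$.*

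*Proof:* The queue bound at ramp 2 forces $r_{2,1}=r_{2,2}=50$. The set $P$ is then described by

$$(x,y,z)=(r_{1,1},r_{1,2},r_{1,3})\in[0,4]^3,\qquad p=r_{2,3}\in[0,10].$$

Put $\theta=\max\{0,1-x/2\}$. Equations (2) and (3) give Table II. Its last row uses $\rho_{1,4}\le10\le60-\rho_{2,4}$, which follows from $x+\theta/2\le4$ and $p\le10$.

**TABLE II. Trajectory of PCTM**

| $t$ | $\rho_{1,t}$ | $\rho_{2,t}$ | $f_{1,t}$ | $f_{2,t}$ |
|---|---|---|---|---|
| 1 | $14$ | $30$ | $10$ | $30$ |
| 2 | $9+x/2$ | $45$ | $10-\theta$ | $30$ |
| 3 | $4+(x+y+\theta)/2$ | $60-\theta/2$ | $\theta/2$ | $30$ |
| 4 | $4+(x+y+z)/2+\theta/4$ | $45-\theta/4+p/2$ | $\rho_{1,4}$ | $30$ |

Thus $F=P$. The vehicle counts $2\rho_{1,t}+2\rho_{2,t}+q_{1,t}+q_{2,t}$ are $110$, $130$, $150$ and $120$, so

$$D=510-2\sum_{t=1}^4(f_{1,t}+f_{2,t})=222+\theta/2-(x+y+z). \tag{12}$$

The minimum is $210$, attained at $x=y=z=4$. Controls with $x<2$ belong to $F^\circ$. By (11), APCTM$(\epsilon,0)$ is therefore feasible for small $\epsilon$, and so has an optimal control.

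By (12), it remains to show that no control with $x>2$ is a limit of feasible smoothed controls. For $\epsilon>0$, (7) gives

$$\min\{a,b\}-m_\epsilon(a,b)=\frac{\epsilon^2/8}{\sqrt{(a-b)^2+\epsilon^2/4}+|a-b|}\in(0,\epsilon/4]. \tag{13}$$

This error equals $\epsilon/4$ when $a=b$. It is $O(\epsilon^2)$ when $|a-b|$ stays away from zero.

Consider controls in $P$ that converge, along a sequence $\epsilon\to0$, to a control with $x>2$. By joint continuity, their smoothed densities converge to those in Table II.

Apply (8) with $i=1$ and $t=1,2$. The arguments of the first inner operator tend to $(14,10)$ and $(9+x/2,10)$, respectively. Those of the outer operator tend to $(10,30)$ and $(10,15)$. None of these pairs is a tie, so (13) gives

$$f^\epsilon_{1,1}=10-O(\epsilon^2),\qquad f^\epsilon_{1,2}=10-O(\epsilon^2).$$

In contrast, $f^\epsilon_{2,1}\le m_\epsilon(30,30)=30-\epsilon/4$, while $f^\epsilon_{2,2}\le30$. Hence

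$$\rho^\epsilon_{2,3}=30+\tfrac12\big(100+f^\epsilon_{1,1}+f^\epsilon_{1,2}-f^\epsilon_{2,1}-f^\epsilon_{2,2}\big)\ge60+\frac{\epsilon}{8}-O(\epsilon^2).$$

This exceeds $\rho_{\max,2}=60$ for small $\epsilon$, so the controls are eventually infeasible. ∎

In this example both problems are solvable and $F^\circ$ is nonempty. Neither property can therefore replace (R).

## V. Conclusion

Under condition (R), convergence of the smoothing method follows from joint continuity in $(\epsilon,r)$ and one comparison of costs. The condition is necessary. It can fail because smoothing may push an active density bound into violation on a whole neighborhood of the optimal controls. Widening the density bounds by $\sqrt\epsilon$ removes this obstruction for every feasible instance. As in [3], these results concern global minimizers, and they make no claim about stationary points returned by a local solver.

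## Appendix

The two lemmas below are used only in cases (ii) and (iv) of Corollary 1. The first is an elementary polyhedral counterpart of the genericity results in [7], [8]. It uses the standard fact that an affine map between Euclidean spaces sends the relative interior of a convex set onto the relative interior of its image [10, Theorem 6.6].

**Lemma 1:** *Fix all data except $s\in\mathbb R^n$, where $n=I(T-1)$. For $s$ outside a finite union of affine hyperplanes, $F^\circ$ is dense in $F$.*

*Proof:* Let $B\subset\mathbb R^n$ be the box of arrays $\rho=(\rho_{i,t})_{t\ge2}$ satisfying (6). Substitute (3) in (2) and solve for $s$, obtaining $s=S(r,\rho)$. This equation holds exactly when $\rho$ is the trajectory produced by $r$ and $s$.

Cut $B$ along the hyperplanes on which two entries of a minimum in (3) agree. This covers $B$ by finitely many $n$-dimensional polytopes $Q\subseteq B$ such that $S$ is affine on each $P\times Q$. The relative boundaries of the polytopes $S(P\times Q)$ lie in finitely many hyperplanes. Take $s$ outside them.

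Let $r\in F$, and choose $Q$ containing its trajectory $\rho$. Then $s$ lies in the relative interior of $S(P\times Q)$. Hence $s=S(r',\rho')$ for some $r'\in P$ and $\rho'\in\operatorname{int}Q$.

For $0<\lambda\le1$, the control $(1-\lambda)r+\lambda r'$ then has trajectory $(1-\lambda)\rho+\lambda\rho'$, which lies in $\operatorname{int}B$. These controls belong to $F^\circ$ and tend to $r$ as $\lambda\to0$. ∎

The second lemma uses the idea that the CTM is monotone in its cumulative flows, as in Schmitt, Ramesh and Lygeros [11, Lemma 2].

**Lemma 2:** *If $\max\{v_i,w_i\}\Delta t\le\Delta x_i$ for all $i$, then for every control $r$ and all $i,t$,*

$$|\rho^\epsilon_{i,t}(r)-\rho_{i,t}(r)|\le\frac{(t-1)\Delta t}{2\Delta x_i}\,\epsilon.$$

*Proof:* Put $e_{i,t}=\Delta t\sum_{\tau<t}(f_{i,\tau}-f^\epsilon_{i,\tau})$, so that $e_{0,t}=e_{i,1}=0$. Summing (2) over time gives

$$\Delta x_i\,(\rho^\epsilon_{i,t}-\rho_{i,t})=e_{i,t}-e_{i-1,t}. \tag{14}$$

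Let $g_{i,t}$ be the exact minimum (3) evaluated at the smoothed densities. Applying (13) to the two levels of (8) gives $0\le g_{i,t}-f^\epsilon_{i,t}\le\epsilon/2$.

A difference of two minima lies between the smallest and largest differences of corresponding entries. By (14), $f_{i,t}-g_{i,t}$ therefore lies in the convex hull of

$$\frac{v_i}{\Delta x_i}(e_{i-1,t}-e_{i,t}),\qquad 0,\qquad \frac{w_{i+1}}{\Delta x_{i+1}}(e_{i+1,t}-e_{i,t}),$$

where the last number is omitted for $i=I$. By the hypothesis, $e_{i,t}+\Delta t(f_{i,t}-g_{i,t})$ is then a convex combination of $e_{0,t},\dots,e_{I,t}$.

Adding $\Delta t(g_{i,t}-f^\epsilon_{i,t})\in[0,\Delta t\,\epsilon/2]$ to this quantity yields $e_{i,t+1}$. By induction, $0\le e_{i,t}\le(t-1)\Delta t\,\epsilon/2$ for all $i$ and $t$. The claim now follows from (14). ∎
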